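# LONG CYCLES AND THE FUNDAMENTAL MATRIX OF A MARKOV DECISION PROCESS: A CONVEX CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1996 Filar and Liu showed that Hamiltonian cycles minimize an entry of the fundamental matrix in Blackwell's expansion, and asked for a criterion suited to numerical minimization. We give a convex criterion that certifies and produces long cycles in undirected graphs. Let $G$ be a connected graph on $N$ vertices, and let $H$ be the fundamental matrix of an irreducible symmetric Markov chain that moves along the edges of $G$ or stays in place. Counting an edge as a cycle of length two, we prove that $G$ has a cycle of length $\Omega(N^2/\operatorname{tr}H^2)$, with no assumption on degrees or spectral gap. A cycle meeting this bound for the best chain can be found in polynomial time. If $N\to\infty$ and $\operatorname{tr}H^2=(1+o(1))N$, the cycle is nearly spanning. More generally, $\operatorname{tr}H^p=O(N)$ forces a cycle of linear length for every fixed $p>1$, but not for $p=1$. There the guarantee is $N^{\Omega(N/\operatorname{tr}H)}$. Both lower bounds are sharp up to the implied constants.

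*Key words:* Markov decision process, fundamental matrix, Kemeny's constant, longest cycle, convex optimization.

## 1 Introduction

In 1996 Filar and Liu [12] related the Hamiltonian cycle problem to the first two coefficients of Blackwell's expansion [2]. Using the embedding of Filar and Krass [11], they proved that Hamiltonian cycles minimize the top left entry of the fundamental matrix $H$ over the deterministic policies. They named as the goal of this line of research an objective that can be minimized numerically. Later work extended the characterization to doubly stochastic policies [3], to the trace of $H$ [17, 4] and to a determinant [9]. These are exact reformulations of an NP-hard problem, so none of them can be expected to be easy to minimize.

In this paper we ask what can be learned from a policy that is easy to find. On an undirected graph, $\operatorname{tr}H^p$ is a convex function of a symmetric policy for $p\ge1$. Such a policy is reversible and looks nothing like a long cycle. Nevertheless, a small value of $\operatorname{tr}H^p$ forces a long cycle, and for each $p$ we determine how long, up to constants. For $p=2$ the result is

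$$\operatorname{circ}(G)\cdot\operatorname{tr}H^2\ \ge\ \gamma N^2 ,$$

where $\operatorname{circ}(G)$ is the length of a longest cycle and $\gamma>0$ is an absolute constant. The criterion is sufficient for a long cycle, but not necessary.

Expansion is well known to give long cycles; see Krivelevich [15]. Recently Ma and Zhao [19], building on Segal and Verstraete [22], found a way to join disjoint cycles under a much weaker separator condition. They deduced that connected vertex-transitive graphs have cycles of linear length. Li, Li, Methuku and Tang [16] adapted the method to nearly regular vertex expanders. These results impose an inequality on all vertex sets or separators in some range. Our hypothesis is a single average over the spectrum, and it allows cut vertices, pendant trees and large poorly connected regions.

We therefore measure cycles by a weight rather than by length. The joining step, Lemma 3.4, is a weighted version of Lemma 2.3 of [19], and its strategy is theirs. The new ingredients are two ways of extracting a well connected weight from $H$ (Lemmata 3.1 and 3.2), and a submodular argument that moves a fixed share of this weight onto disjoint cycles (Lemma 3.3). The last of these is what makes the dependence on $H$ sharp.

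Section 2 fixes notation and recalls two classical theorems. Section 3 states the results and derives the lower bounds from a sequence of lemmata. Section 4 supplies the longer proofs and the extremal examples.

## 2 Preliminaries, Notation and Review

Throughout, $G=(V,E)$ is a connected simple undirected graph with $N\ge2$ vertices. We set $\operatorname{circ}(G)=2$ when $G$ is a tree, and a guaranteed cycle of length at most two means an edge. In all lemmata, cycles have at least three vertices. We identify a cycle with its vertex set when convenient. Disjoint means vertex-disjoint, and logarithms are natural.

### 2.1 Symmetric Policies on an Undirected Graph

As in [11, 12], the states are the vertices and an action selects a neighbour. We also allow the action of staying in place. We identify a stationary policy with its transition matrix.

A *symmetric policy* is an irreducible symmetric stochastic matrix $P$ with $P_{uv}=0$ whenever $u\neq v$ are not adjacent. Every connected graph has one. Its state-action frequencies are $P_{uv}/N$, so the symmetric policies form a convex subset of the frequency space.

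Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge-1$ be the eigenvalues of $P$. The limit matrix $P^*$ has all entries equal to $1/N$. The *fundamental matrix* and the *deviation matrix* are

$$H=(I-P+P^*)^{-1},\qquad D=H-P^* .$$

The eigenvalues of $H$ are $1$ and $1/(1-\lambda_i)$ for $i\ge2$, so they are all at least $1/2$. Blackwell's expansion, carried one term further, reads

$$(I-\beta P)^{-1}=\frac{P^*}{1-\beta}+D-(1-\beta)(D^2-D)+O\big((1-\beta)^2\big).$$

Hence $\operatorname{tr}H^2=1+\operatorname{tr}D^2$ is determined by the second and third coefficients. Put

$$\kappa=\frac{\operatorname{tr}H}{N},\qquad \tau_p=\Big(\frac{\operatorname{tr}H^p}{N}\Big)^{1/(p-1)}\quad(p>1).$$

Thus $N\kappa-1$ is Kemeny's constant. Since $1/(1-\lambda)\ge1+\lambda$, we have

$$H=I+P-P^*+K\quad\text{with } K \text{ positive semidefinite.}\tag{1}$$

For $S\subseteq V$ define the *flux*

$$Q(S)=\sum_{u\in S,\,v\notin S}P_{uv}=\langle 1_S,(I-P)1_S\rangle .$$

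This function is submodular, and $Q(S)=Q(V\setminus S)$. Each column of $P$ sums to one. So if $S_1,\dots,S_k$ are disjoint unions of components of $G-X$, then

$$\sum_i Q(S_i)\le|X|.\tag{2}$$

**Lemma 2.1** *For every vector $g$ and every $S\subseteq V$,*

$$\langle g,(I-P^*)1_S\rangle^2\le\langle g,Hg\rangle\,Q(S).\tag{3}$$

*In particular, if $\emptyset\ne A\subseteq S$ and $|S|\le N/2$, then*

$$Q(S)\ge\frac{|A|^2}{4\langle1_A,H1_A\rangle}.\tag{4}$$

**Proof:** We have $I-P^*=D^{1/2}(I-P)^{1/2}$ and $\langle g,Dg\rangle\le\langle g,Hg\rangle$. So (3) follows from the Cauchy–Schwarz inequality. For $g=1_A$ the inner product on the left is $|A|(1-|S|/N)\ge|A|/2$. □

### 2.2 Weightings and Two Classical Theorems

A *profile* is a concave nondecreasing function $\phi$ on $[0,\infty)$ with $0\le\phi(x)\le x$. A *weighting* is a function $\mu:V\to[0,1]$, extended additively to sets. The length of a cycle is at least its weight. We call $\mu$ *$\phi$-connected* if

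$$Q(S)\ge\phi\big(\min\{\mu(S),\mu(V\setminus S)\}\big)\qquad\text{for all }S\subseteq V .$$

This property is preserved when weights are decreased.

Given disjoint vertex sets, called classes, a *link* is a path that joins two different classes and has no inner vertex in any class.

**Lemma 2.2** *If the maximum number of disjoint links is $k$, then some set of at most $2k$ vertices meets every link.*

**Proof:** By Mader's theorem ([20]; see [21, Theorem 73.2]) there is a partition $U_0,\dots,U_s$ of $V$ with two properties. First, every link that avoids $U_0$ uses an edge inside some $U_i$. Second,

$$k=|U_0|+\sum_{i\ge1}\lfloor|B_i|/2\rfloor,$$

where $B_i$ consists of the vertices of $U_i$ that lie in a class or have a neighbour outside $U_0\cup U_i$. A link that avoids $U_0$ therefore contains two vertices of some $B_i$. Take $U_0$ together with all but one vertex of each nonempty $B_i$. □

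A maximum family of disjoint links can be found in polynomial time [18, 21]. We also use the theorem of Egorychev [8] and Falikman [10]: a doubly stochastic matrix of order $N$ has permanent at least $N!/N^N\ge e^{-N}$.

## 3 Main Results

In the statements below, $P$ is an arbitrary symmetric policy on $G$. No constant depends on $G$ or $P$.

**Theorem 3.1** *Let $p>1$.*

*(i) There is $\gamma_p>0$ such that*

$$\operatorname{circ}(G)\ge\gamma_p\,N/\tau_p .$$

*One constant serves for all $p\ge2$.*

*(ii) For all $A\ge1$ and $\delta>0$ there is $\epsilon>0$ with the following property. If $\operatorname{tr}H^p\le AN$ and $\operatorname{tr}P^2\le\epsilon N$, then $\operatorname{circ}(G)\ge(1-\delta)N$.*

Letting $p\to\infty$ in (i) recovers the familiar bound of order $N(1-\lambda_2)$. For finite $p$ the largest relaxation time is replaced by an average of all of them. For the simple random walk on a $d$-regular graph, the second hypothesis in (ii) says that $d\ge1/\epsilon$.

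Now define

$$\Lambda(G)=\min_P\ \frac1N\operatorname{tr}\,(I-P+P^*)^{-2},$$

where the minimum is over symmetric policies. The matrix $P^*$ is the same for all of them, and $M\mapsto\operatorname{tr}M^{-2}$ is convex on positive definite matrices. So this is a convex program, of the kind used in [13] to minimize effective resistance.

**Corollary 3.1** *We always have $\Lambda(G)\ge1-2/N$.*

*(i) A cycle of length at least $\gamma N/\Lambda(G)$ can be found in deterministic polynomial time, where $\gamma>0$ is an absolute constant.*

*(ii) For every $\delta>0$ there is $\epsilon>0$ with the following property. If $\Lambda(G)\le1+\epsilon$ and $N\ge1/\epsilon$, then a cycle of length at least $(1-\delta)N$ exists and can be found in randomized polynomial time.*

The trace of $H$ itself obeys a different law.

**Theorem 3.2** *(i) There is an absolute constant $\gamma>0$ such that*

$$\operatorname{circ}(G)\ge N^{\gamma/\kappa}.$$

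*(ii) For every $\delta>0$ there is $\epsilon>0$ such that $\operatorname{circ}(G)\ge N^{1-\delta}$ whenever $\kappa\le1+\epsilon$ and $N\ge1/\epsilon$.*

The first part of each theorem is sharp.

**Proposition 3.1** *(i) For all integers $n\ge2$ and $h\ge0$ there is a graph with $N=n(2^{h+1}-1)$ and $\operatorname{circ}(G)=n$ that has a symmetric policy satisfying*

$$\tau_p\le C_p2^h\ \ \text{for } p>1,\qquad \operatorname{tr}H^p\le C_pN\ \ \text{for } 0<p<1 .$$

*For $n=2$ the graph is a tree.*

*(ii) For all integers $b\ge2$ and $k\ge1$ there is a graph with $N\ge b^k$ and $\operatorname{circ}(G)=b+1$ that has a symmetric policy with $\kappa\le5k$.*

Thus a bound $\operatorname{tr}H^p=O(N)$ forces a cycle of linear length if $p>1$, only one of polynomial length if $p=1$, and no cycle at all if $p<1$.

Our last result concerns the functional of Filar and Liu, which is the entry $H_{vv}$ at the home node $v$. Recall that $G$ is *$t$-tough* if $|X|\ge tk$ whenever $G-X$ has $k\ge2$ components.

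**Theorem 3.3** *For every $t\ge1$ there is $\epsilon>0$ with the following property. If $N\ge1/\epsilon$, $\lambda_N\ge-\epsilon$ and $H_{vv}\le1+\epsilon$ for every $v$, then $G$ is $t$-tough.*

The recent preprint [24] proves Chvátal's conjecture [5] that, for some $t_0$, every $t_0$-tough graph on at least three vertices is Hamiltonian. Granting that result, the hypotheses of Theorem 3.3 with an absolute $\epsilon$ imply that $G$ is Hamiltonian. These hypotheses are convex in $P$. Unlike those of the Hamiltonicity theorem for spectral expanders [6], they place no direct bound on $\lambda_2$. Nothing else in this paper uses [24].

The proofs proceed in three stages: from $H$ to a well connected weighting, from the weighting to disjoint cycles, and from these to a single cycle. The first stage takes a different form for $p>1$ and for $p=1$.

**Lemma 3.1** *Let $p>1$ and $a\ge2^{-p}$. Put*

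$$\alpha=1-1/p,\qquad T=\{v:(H^p)_{vv}\le a\},\qquad B=(4a^{1/p})^{1/\alpha}.$$

*Then $\mu=1_T/B$ is a $\phi$-connected weighting for $\phi(x)=\min\{x,x^\alpha\}$.*

**Proof:** Since $B\ge1$, the function $\mu$ is a weighting. By the symmetry of $Q$ it suffices to show that $Q(S)\ge\mu(S)^\alpha$ when $|S|\le N/2$.

Let $A=S\cap T$ and $x=|A|$; we may assume $x>0$. As $H^p$ is positive definite, its entries on $T\times T$ are at most $a$. Jensen's inequality for the spectral measure of $1_A$ gives

$$\frac{\langle1_A,H1_A\rangle}{x}\le\Big(\frac{\langle1_A,H^p1_A\rangle}{x}\Big)^{1/p}\le(ax)^{1/p}.$$

By (4), $Q(S)\ge x^\alpha/(4a^{1/p})=(x/B)^\alpha$. □

**Lemma 3.2** *Let $t\ge1$ and $n=e^{-1}N^{1/(4t\kappa)}$. If $n\ge1$, there is a weighting of total weight $n$ that is $\phi$-connected for $\phi(x)=\min\{x,t\}$.*

**Proof:** For nonempty $U\subseteq V$, let $\mathcal V(U)$ be the mean squared distance of the points $H^{1/2}e_v$, $v\in U$, from their centroid. Then $\mathcal V(V)=\kappa-1/N$.

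Put $\theta=(\log N)/(2\kappa)$, and choose $U$ to maximize

$$\log|U|-\theta\,\mathcal V(U).$$

Comparison with $V$ shows that $|U|\ge\sqrt N$.

Let $S$ split $U$ into nonempty parts $U_1=U\cap S$ and $U_2=U\setminus S$. Replacing $S$ by its complement if necessary, assume that $q=|U_1|/|U|\le1/2$. With $g=1_{U_1}/|U_1|-1_{U_2}/|U_2|$, the decomposition of variance is

$$\mathcal V(U)=q\mathcal V(U_1)+(1-q)\mathcal V(U_2)+q(1-q)\langle g,Hg\rangle .$$

The vector $g$ has sum zero and $\langle g,1_S\rangle=1$. So $\langle g,Hg\rangle\ge1/Q(S)$ by (3).

The choice of $U$ gives $\theta(\mathcal V(U)-\mathcal V(U_i))\le\log(|U|/|U_i|)$ for $i=1,2$. Averaging with weights $q$ and $1-q$, we obtain

$$\frac{\theta\,q(1-q)}{Q(S)}\le q\log\frac1q+(1-q)\log\frac1{1-q}\le q\log\frac eq .$$

Therefore

$$Q(S)\ge\frac{\theta}{2\log(e/q)}.\tag{5}$$

Set $\mu=n1_U/|U|$. Since $\kappa\ge1/2$, we have $n\le\sqrt N$, so $\mu$ is a weighting. The lighter side of the cut has weight $x=qn$. Also $\log(en)=\theta/(2t)\ge1$, and

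$$\log\frac eq=\frac{\theta}{2t}+\log\frac1x .$$

If $x\ge1$, then (5) gives $Q(S)\ge t$. If $x<1$, the last expression is at most $\frac{\theta}{2t}(1+\log\frac1x)\le\frac{\theta}{2tx}$, and (5) gives $Q(S)\ge tx\ge x$. Cuts that do not split $U$ impose no condition. □

A cycle need not pass through the vertices on which these weightings live; they may all be leaves. The next lemma transfers weight to cycles while retaining connectivity.

**Lemma 3.3** *Let $\mu$ be $\phi$-connected with total weight $n$. Suppose that $m\ge2$, $\phi(M)\ge6m$ and $n\ge2M$. Then there are a family of disjoint cycles and a weighting $\nu$ such that:*

*(a) every cycle has $\nu$-weight at least $m$;*

*(b) the cycles have total $\nu$-weight at least $mn/M$;*

*(c) $\nu$ is $\psi$-connected for the profile $\psi(x)=\phi(x/2)$.*

**Lemma 3.4** *Let $\nu$ be $\psi$-connected. Consider a nonempty family of disjoint cycles, each of weight at least $m$, with total weight $W$. Suppose that $t=\psi(m/2)\ge10^4$. Then there is a family of disjoint cycles of total weight at least $(1-13t^{-1/3})W$ that either consists of a single cycle or has all its weights at least $3m/2$.*

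Both lemmata are proved in Section 4.

**Corollary 3.2** *Under the hypotheses of Lemma 3.4, put $m_j=(3/2)^jm$. Then some cycle has weight at least*

$$W\prod_{j\ge0:\ m_j\le W}\Big(1-13\,\psi(m_j/2)^{-1/3}\Big).$$

**Proof:** Set the weights outside the family to zero, so that $\nu(V)=W$. Apply Lemma 3.4 with $m_0,m_1,\dots$ in turn until a single cycle remains. The family never becomes empty, so stage $j$ occurs only if $m_j\le W$. □

**Corollary 3.3** *Let $t\ge10^8$. If there is a $\min\{x,t\}$-connected weighting of total weight $n\ge2t$, then*

$$\operatorname{circ}(G)\ge(n/6)^{1-110t^{-1/3}}.$$

**Proof:** Apply Lemma 3.3 with $M=t$ and $m=t/6$. It gives cycles of total weight $W\ge n/6$, and $\psi(m/2)=t/24$. The product in Corollary 3.2 has at most $\log_{3/2}W$ factors, each at least $1-38t^{-1/3}$. For $t\ge10^8$ this product is at least $W^{-110t^{-1/3}}$. □

For nearly spanning cycles we need a different starting family. The use of permanents for this purpose goes back to Vishnoi [23].

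**Lemma 3.5** *For every integer $L\ge3$ and every $\delta>0$ there is $\epsilon>0$ with the following property. If $\operatorname{tr}P^2\le\epsilon N$, then disjoint cycles of length at least $L$ cover all but at most $\delta N$ vertices.*

**Proof:** Choose a permutation $\sigma$ with probability proportional to $w(\sigma)=\prod_vP_{v\sigma(v)}$. Let $k(\sigma)$ count its cycles of length less than $L$, including those of length one and two.

For $\epsilon\le1$ we have $\operatorname{tr}P^\ell\le\sqrt\epsilon N$ for all $\ell\ge1$. This follows from Cauchy–Schwarz if $\ell=1$, and from $|\lambda_i|\le1$ otherwise.

Put $z=1/(L\sqrt\epsilon)$, and expand $(1+z)^{k(\sigma)}$ over the sets of short cycles of $\sigma$. Every principal submatrix of $P$ has permanent at most one, so

$$\sum_\sigma w(\sigma)(1+z)^{k(\sigma)}\le\prod_C\big(1+zw(C)\big)\le\exp\Big(z\sum_{\ell<L}\operatorname{tr}P^\ell\Big)\le e^N .$$

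Here $C$ runs over the directed cycles of length less than $L$, and $w(C)$ is the product of the entries of $P$ along $C$.

Since $\operatorname{per}P\ge e^{-N}$, the mean of $(1+z)^{k(\sigma)}$ is at most $e^{2N}$. With probability at least $3/4$ we thus have $k(\sigma)\le3N/\log(1+z)$. The short cycles then cover at most $3LN/\log(1+z)$ vertices, which is at most $\delta N$ when $\epsilon$ is small. The other cycles of $\sigma$ are cycles of $G$. □

**Proof of Theorem 3.1:** Let $\alpha$ and $\phi$ be as in Lemma 3.1.

(i) Choose $m\ge4$, depending only on $p$, so that

$$13\sum_{j\ge0}\big((3/2)^jm/4\big)^{-\alpha/3}\le\frac12 .$$

This also ensures that $\phi(m/4)\ge10^4$. Put $M=(6m)^{1/\alpha}$.

Apply Lemma 3.1 with $a=2\operatorname{tr}H^p/N$. Then $|T|\ge N/2$ and $B=4^{p/(p-1)}2^{1/(p-1)}\tau_p$. The total weight is $n\ge N/(2B)$.

If $n\ge2M$, then Lemma 3.3 and Corollary 3.2 give a cycle of weight at least $mn/(2M)\ge n/M$. If $n<2M$, then $\operatorname{circ}(G)\ge2>n/M$. In both cases

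$$\operatorname{circ}(G)\ge\frac{N}{2BM}.$$

For $p\ge2$ we have $B\le32\tau_p$, and the values of $m$ and $M$ chosen for $p=2$ can be used.

(ii) Assume $\delta<1$, and put $\eta=\delta/4$. Apply Lemma 3.1 with $a=A/\eta$, so that $|V\setminus T|\le\eta N$. Choose $m\ge2$ with

$$13\sum_{j\ge0}\big((3/2)^jm/2\big)^{-\alpha/3}\le\eta .$$

Apply Lemma 3.5 with $L=\lceil2Bm\rceil$ and with $\eta$ in place of $\delta$.

Discard each cycle that has fewer than half of its vertices in $T$. This removes at most $|V\setminus T|$ vertices of $T$. The remaining cycles each have $\mu$-weight at least $m$, and together they contain at least $(1-3\eta)N$ vertices of $T$. Corollary 3.2, with $\psi=\phi$, gives one cycle containing at least $(1-4\eta)N$ vertices of $T$. □

**Proof of Theorem 3.2:** (i) Put $t=10^8$ and $y=N^{1/(4t\kappa)}$. If $y\ge2et$, then Lemma 3.2 and Corollary 3.3 give

$$\operatorname{circ}(G)\ge(y/6e)^{1/2}\ge y^{1/4}.$$

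Otherwise $\operatorname{circ}(G)\ge2\ge y^{1/\log_2(2et)}$.

(ii) By (1), $\operatorname{tr}K\le\epsilon N+1\le2\epsilon N$. So $T=\{v:K_{vv}\le4\epsilon\}$ has at least $N/2$ elements.

Let $|S|\le N/2$, $A=S\cap T$ and $x=|A|$. Again by (1), $\langle1_A,H1_A\rangle\le2x+4\epsilon x^2$. Hence (4) gives

$$Q(S)\ge\frac{x}{8+16\epsilon x}\ge\min\Big\{\frac x{16},\frac1{64\epsilon}\Big\}.$$

Apply Corollary 3.3 to the weighting $1_T/16$, with $t=1/(64\epsilon)$ and $n\ge N/32\ge2t$. For small $\epsilon$ it gives

$$\operatorname{circ}(G)\ge(N/192)^{1-440\epsilon^{1/3}}.$$

Since $N\ge1/\epsilon$, this is at least $N^{1-\delta}$ when $\epsilon$ is small enough. □

## 4 The Remainder of the Proofs

We begin with a separator lemma. It is an instance of the fact that a bramble of order at least three is met by a single cycle [1], and we include the short proof.

**Lemma 4.1** *Let $F$ be a connected graph with nonnegative vertex weights of total $w$. There is a vertex, an edge or a cycle $X$ such that every component of $F-X$ has weight at most $w/2$.*

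**Proof:** Start with any vertex $X$. Suppose that $F-X$ has a component $A$ of weight greater than $w/2$, and let $\partial A\subseteq X$ be its set of neighbours.

If $\partial A$ is a single vertex, let $X'$ be an edge from it to $A$. Otherwise $X$ contains a path that passes through all of $\partial A$ and has both ends in $\partial A$. Close this path through $A$ to form a cycle $X'$.

In either case $X'$ contains $\partial A$ and meets $A$. A component of $F-X'$ of weight greater than $w/2$ must meet $A$, and so is a proper subset of $A$. Repeating this step at most $|V(F)|$ times proves the lemma. □

**Proof of Lemma 3.3:** For $Y\subseteq V$ define

$$r(Y)=\min_{Z\subseteq V}\big\{\mu(Z)+Q(Z)+|Y\setminus Z|\big\}.$$

This is the largest flow that can be sent from supplies $\mu$ to the vertices of $Y$, when the edges have capacities $P_{uv}$ and each vertex of $Y$ absorbs at most one unit.

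The expression in braces is submodular in the pair $(Y,Z)$, so $r$ is submodular. It is also nondecreasing. Taking $Z=\emptyset$ and $Z=Y$ gives

$$r(Y)\le|Y|,\qquad r(Y)\le\mu(Y)+Q(Y).\tag{6}$$

*Step 1: separating sets have large rank.* Suppose that every component $F_i$ of $G-X$ has $\mu(F_i)\le M$. We claim that

$$r(X)\ge3mn/M.\tag{7}$$

Let $Z$ attain the minimum defining $r(X)$, and put $S_i=F_i\setminus Z$. Every edge leaving $S_i$ ends in $Z$ or in $X\setminus Z$. Therefore

$$\sum_iQ(S_i)\le Q(Z)+|X\setminus Z|\le r(X).$$

Put $\zeta=\phi(M)/M\le1$. Since $\mu(S_i)\le M\le n/2$ and $\phi$ is concave, $Q(S_i)\ge\zeta\mu(S_i)$. Moreover,

$$\sum_i\mu(S_i)=n-\mu(Z)-\mu(X\setminus Z)\ge n-r(X).$$

So $r(X)\ge\zeta(n-r(X))$. It follows that $r(X)\ge\zeta n/2\ge3mn/M$.

*Step 2: choice of the cycles.* We maintain a list of disjoint cycles, initially empty, whose union we call $Y$.

Start with $X=Y$. As long as $G-X$ has a component of $\mu$-weight greater than $M$, apply Lemma 4.1 to that component and add the resulting separator to $X$. If one of these separators is a cycle $C$ with $r(Y\cup C)-r(Y)\ge m$, append $C$ to the list and start again with the new $Y$.

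Eventually a run finishes without appending a cycle. In that run each separator $C$ satisfies $r(Y\cup C)-r(Y)\le m$. For vertices and edges this holds because $m\ge2$.

Any two of the components treated in this run are disjoint or nested. If they are nested, the smaller has at most half the weight of the larger. Hence those with weight in $(2^jM,2^{j+1}M]$ are pairwise disjoint, and the number of separators is at most

$$\sum_{j\ge0}\frac{n}{2^jM}=\frac{2n}{M}.$$

By submodularity, the final $X$ satisfies $r(X)\le r(Y)+2mn/M$. Together with (7), this gives $r(Y)\ge mn/M$.

*Step 3: the weighting.* We use the greedy vector of Edmonds [7]. List the vertices of $Y$ as $v_1,v_2,\dots$, taking the cycles in the order in which they were chosen. Put

$$\nu(v_i)=r(\{v_1,\dots,v_i\})-r(\{v_1,\dots,v_{i-1}\}),$$

and $\nu=0$ outside $Y$. Then $0\le\nu\le1$, and the sums over cycles telescope to give (a) and (b).

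Submodularity gives $\nu(S)\le r(S)$ for every $S$. So $\nu(S)\le\mu(S)+Q(S)$ by (6), and likewise for $V\setminus S$. Write

$$x=\min\{\mu(S),\mu(V\setminus S)\},\qquad y=\min\{\nu(S),\nu(V\setminus S)\}.$$

Then $y\le x+Q(S)$. If $x\ge y/2$, we have $Q(S)\ge\phi(y/2)$ by hypothesis. Otherwise $Q(S)\ge y/2\ge\phi(y/2)$. This proves (c). □

**Proof of Lemma 3.4:** Set the weights outside the given family to zero, so that $\nu(V)=W$. Put $g=\lfloor t^{1/3}\rfloor\ge21$, and note that $g\le t\le m/2$. Call a cycle *light* if its weight is less than $3m/2$, and *heavy* otherwise.

We modify the family repeatedly, keeping all weights at least $m$. Suppose that the current family has at least two cycles, and that the number $s$ of light ones satisfies

$$sm\ge4g^2W/t.\tag{8}$$

*Step 1: many links.* Let each light cycle be a class, and let the heavy cycles, if there are any, together form one more class. Let $k$ be the maximum number of disjoint links, and take $X$ from Lemma 2.2. No component of $G-X$ meets two classes.

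For a light cycle $C$, let $S_C$ be the union of the components of $G-X$ that meet $C$. These sets are disjoint. If $|C\cap X|\le m/2$, then $\nu(S_C)\ge m/2$, while the complement of $S_C$ contains another cycle of the family. In that case $Q(S_C)\ge t$. Otherwise $|C\cap X|>m/2\ge t$.

Summing over the light cycles and using (2), we obtain $st\le2|X|\le4k$. By (8),

$$k\ge g^2W/m.\tag{9}$$

Fix $k$ disjoint links.

*Step 2: a ring of links.* For each cycle $C$ of the family, draw a circle of length $\nu(C)$. Assign to the vertices $v$ of $C$, in their cyclic order, consecutive half-open intervals of lengths $\nu(v)$. Place each vertex at the start of its interval. The vertices placed in a half-open interval of length $x$ then have total weight between $x-1$ and $x+1$.

Put $q_C=\lfloor\nu(C)/m\rfloor$, so that $m\le\nu(C)/q_C<2m$. Divide the circle into $gq_C$ equal half-open intervals. The vertices placed in one of them form a subpath of $C$, which we call a *segment*. Each segment has weight at most $2m/g+1\le3m/g$.

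Independently for each cycle, choose a residue modulo $g$ uniformly at random, and select the $q_C$ segments whose indices have that residue. At most $W/m$ segments are selected in all. The vertices between two consecutive selected segments of a cycle have weight at least

$$m(1-1/g)-1\ge3m/4.\tag{10}$$

When $q_C=1$, this refers to the vertices outside the selected segment.

The ends of a link lie on different cycles, so both lie in selected segments with probability $1/g^2$. By (9), for some choice at least $W/m$ links have this property. They form a loopless multigraph on the selected segments with at least as many edges as vertices. This multigraph contains a cycle, possibly of length two. Call it the *ring*, and let $\rho$ be its length.

*Step 3: switching.* Each segment of the ring contains the ends of two links of the ring. Delete the edges and inner vertices of the subpath of the segment between these two ends. Then add the $\rho$ links. The result is again a family of disjoint cycles.

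Each new cycle alternates between links and pieces of old cycles. It contains at least two pieces, because a link joins different old cycles. Each piece has weight at least $3m/4$ by (10), so every new cycle is heavy.

Every link has an end on a light cycle, and a light cycle has only one selected segment. Thus at least $\rho/2$ light cycles disappear. The weight lost is at most $3\rho m/g$, which is at most $6m/g$ for each light cycle that disappears.

*Step 4: the total loss.* Repeat Steps 1–3 until a single cycle remains or (8) fails. There were at most $W/m$ light cycles at the start, and none is created. So the switches lose at most $6W/g$ in all.

If several cycles remain, discard the light ones. Their weight is at most $3sm/2<6g^2W/t$. Finally,

$$\frac6g+\frac{6g^2}{t}\le13t^{-1/3}.\qquad\square$$

**Proof of Corollary 3.1:** Squaring $1/(1-\lambda_i)\ge1+\lambda_i\ge0$ and using $\operatorname{tr}P\ge0$ gives

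$$\operatorname{tr}H^2\ge N-3+\operatorname{tr}P^2.\tag{11}$$

As $\operatorname{tr}P^2\ge1$, the lower bound on $\Lambda(G)$ follows.

The variables of the convex program are the edge probabilities, and they range over a polytope. The policy that gives every edge probability $1/N$ has value $N^{O(1)}$. On the corresponding sublevel set the gradient is also bounded by $N^{O(1)}$. Hence the ellipsoid method finds, in polynomial time, a rational policy whose value is within any fixed additive error of $\Lambda(G)$.

For (i), follow the proof of Theorem 3.1(i) with $p=2$. The set $T$ is found by inverting a matrix. In Lemma 3.3 each value of $r$ is a minimum cut, Lemma 4.1 is constructive, and there are at most $N$ restarts. In Lemma 3.4 the links are found as noted after Lemma 2.2, and the residues are chosen by the method of conditional expectations. There are $O(\log N)$ stages, each with at most $N$ switches.

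For (ii), take a policy with $\operatorname{tr}H^2\le(1+2\epsilon)N$. By (11), $\operatorname{tr}P^2\le5\epsilon N$. So Theorem 3.1(ii) applies with $p=A=2$ when $\epsilon$ is small. The only additional step is to sample the permutation in Lemma 3.5. The algorithm of Jerrum, Sinclair and Vigoda [14] does this in polynomial time, with arbitrarily small fixed error in total variation. □

**Proof of Proposition 3.1:** (i) Take a complete graph on $n$ vertices, and make each of its vertices the root of a complete binary tree of height $h$. Then $\operatorname{circ}(G)=n$. Give the edges of the complete graph probability $1/(2n)$ and the tree edges probability $1/4$, and put the remaining probability on staying in place. Below, $C\ge1$ denotes an absolute constant.

On a complete binary tree of height $i$ with root $o$, every function $f$ satisfies

$$\sum_v(f(v)-f(o))^2\le C2^i\sum_{\text{edges }uv}(f(u)-f(v))^2.\tag{12}$$

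To see this, apply Cauchy–Schwarz along the path from $o$ to $v$, with weight $2^{j/2}$ on the edge at depth $j$. That edge lies on at most $2^{i-j+1}$ such paths.

For $0\le i\le h$, at most $N2^{-i}$ vertices have height at least $i$. By (12), a function that vanishes on them satisfies $\|f\|^2\le C2^i\langle f,(I-P)f\rangle$. The minimax principle shows that at most $N2^{-i}$ eigenvalues of $H$ exceed $C2^i$.

Let $\bar f$ be the mean of $f$ over the $n$ roots. Then $\sum_o(f(o)-\bar f)^2\le2\langle f,(I-P)f\rangle$. Combining this with (12) shows that no eigenvalue of $H$ exceeds $C2^h$. Consequently

$$\operatorname{tr}H^p\le C_pN\sum_{i=0}^h2^{i(p-1)},$$

which gives both assertions.

(ii) Take the complete $b$-ary tree of height $k$, and join every two siblings by an edge. Its blocks are complete graphs on $b+1$ vertices, so $\operatorname{circ}(G)=b+1$. Give every edge probability $1/(2b)$, and put the remaining probability on staying in place.

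The quantity $R(u,v)=\langle e_u-e_v,H(e_u-e_v)\rangle$ is the effective resistance between $u$ and $v$ for the conductances $P_{uv}$. It equals $4b/(b+1)$ for adjacent vertices. By the series law it is at most $8k$ for all pairs. Hence

$$\kappa=\frac1N+\frac1{2N^2}\sum_{u,v}R(u,v)\le5k.\qquad\square$$

**Proof of Theorem 3.3:** Put $a=\lceil32t\rceil$ and $\epsilon=1/(96at)$.

The matrix $H-(1-\epsilon)I$ is positive semidefinite and has diagonal entries at most $2\epsilon$. So all its entries are at most $2\epsilon$, and $\langle1_A,H1_A\rangle\le2a$ whenever $|A|=a$. By (4),

$$Q(S)\ge a/8\ge4t\qquad\text{if }a\le|S|\le N/2.\tag{13}$$

By (1), $P_{vv}\le\epsilon+1/N\le2\epsilon$. Thus the positive semidefinite matrix $P'=P+\epsilon I$ has all entries at most $3\epsilon$.

Let $G-X$ have $k\ge2$ components. At least $k/2$ of them have at most $N/2$ vertices. By (2) and (13), at most $|X|/(4t)$ of these have $a$ or more vertices.

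Let $U$ be the union of the components with fewer than $a$ vertices. Then $\langle1_U,P'1_U\rangle\le3\epsilon a|U|$, and hence

$$\langle1_U,P'1_X\rangle=|U|-\langle1_U,P1_U\rangle\ge|U|/2 .$$

Cauchy–Schwarz for $P'$ gives $|U|^2/4\le3\epsilon a|U|\cdot2|X|$. Therefore $|U|\le24\epsilon a|X|=|X|/(4t)$. Altogether $k/2\le|X|/(2t)$, as required. □

## 5 Conclusions

The connection between Blackwell's expansion and long cycles survives when the policies are restricted to a convex set on which minimization is easy. On that set the threshold for cycles of linear length lies exactly at the trace. Every higher power of the fundamental matrix certifies such a cycle, and the trace itself does not.

The criterion does not decide Hamiltonicity. The cycle on $N$ vertices is Hamiltonian, yet every symmetric policy on it has a large fundamental matrix. In the other direction, the non-Hamiltonian graph $K_{n,n+1}$ has a symmetric policy for which all eigenvalues of $H$ are at most $1+1/n$. So Corollary 3.1(ii) cannot promise a spanning cycle, and Theorem 3.3 needs a condition such as the one on $\lambda_N$.

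We have not tried to optimize the constants, and our proofs do not apply to directed graphs. We also leave open whether $\kappa\to1$ and $N\to\infty$ force a nearly spanning cycle. Theorem 3.2 gives only one of length $N^{1-o(1)}$.
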